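\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb}

\def\grad{\nabla}
\def\fhat{\hat{f}}
\def\what{\hat{w}}
\def\E{{\mathbb E}}
\def\Prob{{\rm Prob}}
\def\eop{\hfill$\square$}
\title{A Short Proof of Strong Convergence for a Parallel SGD method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahajan, Keerthi, Sundararajan and Bottou gave a parallel stochastic gradient descent (SGD) method and derived its linear convergence by controlling the angle between the search direction and the negative gradient. This note proves all their convergence statements from one concave quadratic and the fact that each local objective lies below the global one. The probabilistic complexity bound then needs no angles, and it holds with a constant number of local epochs and without the method's safeguard step. For their deterministic theorem taken alone, our proof matches the classical argument but is no shorter.
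\end{abstract}

{\bf Introduction.}
Consider training a linear classifier on examples that are split over $P$ nodes. The objective is
\[
f(w)=\frac{\lambda}{2}\|w\|^2+\sum_{p=1}^P L_p(w),
\]
where $\lambda>0$ and $L_p$, the loss on the examples of node $p$, is convex and differentiable. Let $g=\grad f$ have Lipschitz constant $L$, put $\kappa=L/\lambda\ge 1$, and let $w^\star$ minimize $f$. For an iterate $w^r$ write $f^r=f(w^r)$, $g^r=g(w^r)$ and $\Delta_r=f^r-f(w^\star)$.

In the method of Mahajan et al.~\cite{mksb}, each node runs SGD on a local approximation of $f$, the resulting directions are combined, and a line search gives the next iterate. Their convergence result has three parts. The first is a deterministic linear rate under an angle condition, which a safeguard step enforces. The second says that SGD meets this condition unaided with probability at least $1-\gamma$. The third, stated as a combination of the other two, is a time bound of $O(\log(1/(\epsilon\gamma)))$ for accuracy $\epsilon$. The companion paper~\cite{fadl} develops the deterministic theory, and its Section~3.5 describes the probabilistic time bound as the result of~\cite{mksb}.

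The simplest proof of the first part that we know is classical. It joins Zoutendijk's estimate of the decrease in one line search~\cite[proof of Theorem~3.2]{nw} to Polyak's inequality $\|g^r\|^2\ge2\lambda\Delta_r$~\cite{polyak}; see also~\cite{bny}. For the other two parts the only route we know is the one outlined in~\cite{mksb}, and it has two drawbacks. (a)~Progress made in a node is converted to an angle and then back to progress in $f$, which takes extra steps and loses powers of $\kappa$. (b)~Substituting the second part into the first gives the product $\log(1/\gamma)\log(1/\epsilon)$, in which $\gamma$ controls only one iteration.

{\bf A New Convergence Proof.}
Our idea is to judge a direction by the decrease that a quadratic lower bound on $f$ predicts along it. We first recall the method. At iteration $r$, node $p$ keeps its own loss and replaces every other loss by its tangent at $w^r$:
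\begin{equation}
\fhat_p(w)=\frac{\lambda}{2}\|w\|^2+L_p(w)+\sum_{j\ne p}\big[L_j(w^r)+\grad L_j(w^r)\cdot(w-w^r)\big].
\label{fhat}
\end{equation}
Since $\sum_{j\ne p}\grad L_j(w^r)=g^r-\lambda w^r-\grad L_p(w^r)$, this is the function of~\cite{mksb} plus a constant. It satisfies $\fhat_p(w^r)=f^r$ and $\grad\fhat_p(w^r)=g^r$. Let $\what_p^\star$ be its minimizer. Algorithm~1 keeps the step numbers of~\cite{mksb}.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
{\bf Algorithm 1} (from~\cite{mksb}). Given $w^0$, $s\ge1$ and $0\le\theta<\pi/2$, repeat for $r=0,1,\ldots$

\smallskip
\begin{tabular}{rp{0.84\linewidth}}
1--2. & Evaluate $g^r$, and stop if it is zero.\\
3--5. & Each node $p$ runs $s$ epochs of SGD on $\fhat_p$ from $w^r$, reaches $w_p$, and puts $d_p=w_p-w^r$.\\
6. & (Safeguard.) Replace by $-g^r$ each $d_p$ with $\angle(-g^r,d_p)\ge\theta$.\\
7. & Let $d^r$ be an arbitrary convex combination of the $d_p$.\\
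8--9. & Move to $w^{r+1}=w^r+td^r$, where $t>0$ satisfies (\ref{armijo}) and (\ref{wolfe}).
\end{tabular}
\end{minipage}}
\end{center}

The line search conditions, with fixed $0<\alpha<\beta<1$, are
\begin{align}
\mbox{\small\bf Armijo:}\quad & f^{r+1}\le f^r+\alpha\, g^r\cdot(w^{r+1}-w^r),\label{armijo}\\
\mbox{\small\bf Wolfe:}\quad & g^{r+1}\cdot d^r\ge\beta\, g^r\cdot d^r.\label{wolfe}
\end{align}
Such a $t$ exists whenever $d^r$ is a descent direction ($g^r\cdot d^r<0$), because $f$ is continuously differentiable and bounded below~\cite[Lemma~3.1]{nw}. We take the angle with the zero vector to be $\pi/2$, and we keep the iterates constant once the algorithm stops. As in~\cite{mksb}, an iteration is charged $O(s)$ time. Put
\[
\mu=\frac{2\alpha(1-\beta)}{\kappa}\in\Big(0,\frac12\Big).
\]

{\bf Theorem 1.} For all $r$, Algorithm 1 satisfies $\Delta_{r+1}\le(1-\mu\cos^2\theta)\Delta_r$. Hence it reaches $\Delta_r\le\epsilon$ in $O(s\log(1/\epsilon))$ time. The inequality remains true if steps 4--6 are replaced by any procedure that returns $d_p$ with $\angle(-g^r,d_p)\le\theta$.

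This is Theorem 1 of~\cite{mksb} together with the strengthening stated after it. It assumes nothing about SGD. The other two results use the assumption made in~\cite{mksb}: there are $K\ge0$ and $0\le\rho<1$ such that, for all $p$ and $s$, and conditionally on the run up to $w^r$,
\begin{equation}
\E\|w_p-\what_p^\star\|^2\le K\rho^s\|w^r-\what_p^\star\|^2.
\label{sgd}
\end{equation}
The nodes need not be independent, and the weights in step 7 may depend on their outputs.

{\bf Theorem 2.} Assume (\ref{sgd}), $g^r\ne0$ and $\kappa\cos^2\theta<1$. Let $B$ be the event that some convex combination $v$ of the vectors $w_p-w^r$ has $\angle(-g^r,v)\ge\theta$. Then
\[
\Prob(B)\le\frac{P\kappa K\rho^s}{1-\kappa\cos^2\theta}.
\]
So, for $0<\gamma<1$, some $s=O(\log(1/\gamma))$ gives $\Prob(B)<\gamma$.

Outside $B$, step 6 changes nothing and $\angle(-g^r,d^r)<\theta$. Theorem 2 of~\cite{mksb} follows, since its hypothesis $\cos\theta<1/\kappa$ implies $\kappa\cos^2\theta<1$. The next theorem contains the combined time bound.

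{\bf Theorem 3.} Assume (\ref{sgd}) and fix $s$ with $P\kappa K\rho^s\le1/2$. Let step 6 replace any subset of the $d_p$, possibly none, by $-g^r$, and put $w^{r+1}=w^r$ if $d^r$ is not a descent direction. Then $\E\Delta_r\le(1-\mu/2)^r\Delta_0$. Hence $\Delta_r\le\epsilon$ with probability at least $1-\gamma$ once $r\ge\frac{2}{\mu}\log\frac{\Delta_0}{\epsilon\gamma}$, that is, in $O(\log(1/(\epsilon\gamma)))$ time.

The proofs rest on three observations, and Theorem 1 needs only the first two. Fix an iteration with $g^r\ne0$ and define the concave quadratic
\[
q(v)=-g^r\cdot v-\frac{\lambda}{2}\|v\|^2.
\]

{\it Observation 1 (the local objectives lie below $f$).} For all $v$ and $p$,
\begin{equation}
f^r-q(v)\;\le\;\fhat_p(w^r+v)\;\le\;f(w^r+v).
\label{sandwich}
\end{equation}
{\it Proof.} A convex loss lies above its tangent at $w^r$. The three terms are $f(w^r+v)$ with, respectively, all, all but one, and none of the losses replaced by their tangents.\eop

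{\it Observation 2 (steps 7--9 gain a fixed fraction of $q$).} Suppose each $d_p$ is a positive multiple of a vector $v_p$ with $q(v_p)\ge m>0$. Then $d^r$ is a descent direction and $f^r-f^{r+1}\ge\mu m$.

{\it Proof.} The vector $d^r$ is a positive multiple of a convex combination $v$ of the $v_p$, and $q(v)\ge m$ by concavity. Put $a=-g^r\cdot v$. Then $a\ge m+\frac{\lambda}{2}\|v\|^2$, so $a>0$ and $a^2\ge2\lambda m\|v\|^2$. Write $w^{r+1}=w^r+\tau v$ with $\tau>0$. By (\ref{wolfe}), $(1-\beta)a\le(g^{r+1}-g^r)\cdot v\le L\tau\|v\|^2$. So, by (\ref{armijo}),
\[
f^r-f^{r+1}\ge\alpha\tau a\ge\frac{\alpha(1-\beta)a^2}{L\|v\|^2}\ge\mu m.\tag*{$\square$}
\]

{\it Proof of Theorem 1.} After step 6 every $d_p$ has $\angle(-g^r,d_p)\le\theta$. Put $e=w^\star-w^r$, and let $v_p$ be $d_p$ rescaled to length $\|e\|\cos\theta$. By the Cauchy--Schwarz inequality and (\ref{sandwich}),
\[
q(v_p)\ge\cos^2\theta\,\Big(\|g^r\|\|e\|-\frac{\lambda}{2}\|e\|^2\Big)\ge q(e)\cos^2\theta\ge\Delta_r\cos^2\theta.
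\]
Apply Observation 2 with $m=\Delta_r\cos^2\theta$.\eop

For the stochastic results, measure the worst local error by
\[
\eta=\kappa\max_p\frac{\|w_p-\what_p^\star\|^2}{\|w^r-\what_p^\star\|^2}.
\]
The denominators are nonzero because $\grad\fhat_p(w^r)\ne0$. Bounding the maximum by the sum and using (\ref{sgd}) gives $\E\eta\le P\kappa K\rho^s$, conditionally on the run up to $w^r$.

{\it Observation 3 (local progress makes $q$ large).} If $\eta<1$, then $q(w_p-w^r)\ge(1-\eta)\Delta_r$ for all $p$.

{\it Proof.} Both $h=f$ and $h=\fhat_p$ satisfy, for all $w$ and $v$,
\begin{equation}
\frac{\lambda}{2}\|v\|^2\le h(w+v)-h(w)-\grad h(w)\cdot v\le\frac{L}{2}\|v\|^2.
\label{quad}
\end{equation}
The lower bound holds because $h-\frac{\lambda}{2}\|\cdot\|^2$ is convex. The upper bound holds for $f$ by integrating the Lipschitz condition, and it passes to $\fhat_p$ because $f-\fhat_p$ is convex. Taking $w=\what_p^\star$ gives
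\[
\fhat_p(w_p)-\fhat_p(\what_p^\star)\le\frac{L}{2}\|w_p-\what_p^\star\|^2\le\eta\,\frac{\lambda}{2}\|w^r-\what_p^\star\|^2\le\eta\,\big(f^r-\fhat_p(\what_p^\star)\big).
\]
The right half of (\ref{sandwich}) gives $\fhat_p(\what_p^\star)\le f(w^\star)$. So, starting from the left half,
\[
q(w_p-w^r)\ge f^r-\fhat_p(w_p)\ge(1-\eta)\big(f^r-\fhat_p(\what_p^\star)\big)\ge(1-\eta)\Delta_r.\tag*{$\square$}
\]

{\it Proof of Theorem 2.} Suppose that $B$ occurs, with $v$ as in its definition, and that $\eta<1$. By Observation 3 and the concavity of $q$,
\[
(1-\eta)\Delta_r\le q(v)\le\|g^r\|\|v\|\cos\theta-\frac{\lambda}{2}\|v\|^2\le\frac{\|g^r\|^2\cos^2\theta}{2\lambda}\le\kappa\Delta_r\cos^2\theta.
\]
The last step uses $f(w^\star)\le f(w^r-g^r/L)\le f^r-\|g^r\|^2/(2L)$, which follows from (\ref{quad}). Thus $\eta\ge1-\kappa\cos^2\theta$ on all of $B$, the case $\eta\ge1$ being trivial. Apply Markov's inequality to $\eta$.\eop

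{\it Proof of Theorem 3.} Take $v_p=w_p-w^r$ if $d_p$ is kept, and $v_p=-g^r/\lambda$, the maximizer of $q$, if it is replaced. When $\eta<1$, Observations 2 and 3 give
\[
\Delta_{r+1}\le\big(1-\mu(1-\eta)\big)\Delta_r.
\]
This also holds when $\eta\ge1$, because no iteration increases $f$. The conditional mean of $\eta$ is at most $1/2$, and $\Delta_{r+1}=\Delta_r=0$ when $g^r=0$. Hence $\E\Delta_{r+1}\le(1-\mu/2)\E\Delta_r$. By induction and Markov's inequality, $\Prob(\Delta_r>\epsilon)\le\exp(-\mu r/2)\,\Delta_0/\epsilon$.\eop

The practical implementation recommended in~\cite{mksb} keeps every descent direction. That rule corresponds to $\theta=\pi/2$, which Theorem 1 excludes. Theorem 3 covers it, and it also covers the method with step 6 deleted.

{\bf Comparison.}
The route to the time bound in~\cite{mksb} and~\cite[Sections~2 and~3.3]{fadl} has four stages. It bounds the angle of the exact local direction $\what_p^\star-w^r$, bounds the change in that angle caused by an inexact solve, makes this change small with high probability, and then invokes the linear rate under an angle condition. The proof of Theorem 3 uses none of these stages, and neither Theorem 1 nor Theorem 2. The inequality $\fhat_p\le f$ compares the local and global gaps directly. The resulting bound is affine in $\eta$, so it can be averaged, and no failure probability has to be assigned to single iterations.

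The direct route also gives better constants. The contraction factor in~\cite{fadl} is $1-2\alpha(1-\beta)\kappa^{-2}\cos^2\theta$, which becomes $1-2\alpha(1-\beta)\kappa^{-4}$ at the threshold $\cos\theta=1/\kappa$ used there. Theorem 3 gives $1-\alpha(1-\beta)\kappa^{-1}$ in expectation.

For Theorem 1 alone we do not improve on the classical argument. Zoutendijk's estimate and Polyak's inequality give the same constant in about as many lines. Indeed, Observation 2 is Zoutendijk's estimate combined with concavity and the inequality of arithmetic and geometric means, and $f^r-q$ is the lower bound from which Polyak's inequality is usually derived. The simplification we claim is for the convergence result as a whole, and it comes from the stochastic part.

Measuring a local solver by the fraction of its own gap that it closes is also a known idea; see Ma et al.~\cite{ma} and Lee and Wright~\cite{lw}. The latter analysis is the closest to ours. It obtains a linear rate from a fixed number of inner iterations without using angles, for a single subproblem per iteration and a backtracking search. Reddi et al.~\cite{aide} analyze inexact local solves for the related method DANE, which has no line search. What we add is the use of (\ref{sandwich}), in which one concave function serves all $P$ local problems, every combination of their outputs and every Armijo--Wolfe step.

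{\bf Conclusion and discussion.}
The convergence theory of~\cite{mksb} follows from placing the local objectives between $f$ and a common quadratic.

The argument extends in three ways.
(a)~Theorem 1 uses only the outer inequality in (\ref{sandwich}), so it holds for every $\lambda$-strongly convex $f$ with an $L$-Lipschitz gradient.
(b)~Some solvers, such as SVRG~\cite{svrg}, come with a guarantee on function values in place of (\ref{sgd}). One can then define $\eta$ as the largest relative error in the values $\fhat_p(w_p)$. The proof of Observation 3 reduces to its last line, and the factor $\kappa$ disappears from the bound on $\E\eta$.
(c)~The other local approximations proposed in~\cite{fadl} need not lie below $f$. If $\fhat_p$ is $\lambda$-strongly convex, has an $\hat L$-Lipschitz gradient and satisfies $\grad\fhat_p(w^r)=g^r$, its gap at $w^r$ is still at least $\|g^r\|^2/(2\hat L)\ge(\lambda/\hat L)\Delta_r$. Theorem 3 then holds with $\mu\lambda/\hat L$ in place of $\mu$, provided $P(\hat L/\lambda)K\rho^s\le1/2$.

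\end{document}
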